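# How Does Robustness Facilitate Generalization for Federated Adversarial Learning? A Law of Robustness for VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Adversarial Learning (FAL) trains a shared model against attacks on the data of every client. Existing generalization bounds for FAL deteriorate with the attack strength, the training time and the heterogeneity. We show that on high-dimensional data the attack strength helps. Suppose that $N$ examples come from mixtures of $O(1/\sqrt d)$-Lipschitz images of a Gaussian, and that the model class has VC dimension $V$. For every training algorithm, the expected test error exceeds the robust training error at radius $\rho$ by at most $\tilde O(V/(N\rho^2d))$, plus a term that does not involve the class. With randomized smoothing, a bound of the same order holds for the robust test error. Nothing is assumed about the continuity of the model or the size of its weights.

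Two consequences reach beyond FAL. First, robustly fitting random labels requires $V=\tilde\Omega(N\rho^2d)$. This extends the law of robustness of Bubeck and Sellke to all VC classes and to actual adversarial examples, and it is tight up to logarithms. Second, every total class that extends the halfspaces of constant margin in $\mathbb R^d$ has VC dimension $\Omega(d/\log d)$. This answers a question of Alon, Hanneke, Holzman and Moran. These bounds follow from a new Gaussian transport inequality in which VC dimension replaces mutual information.

## 1 Introduction

FAL combines federated learning with adversarial training (Madry et al. 2018). Each client attacks its own examples, and a server aggregates the resulting models. The loss is neither convex nor smooth, and the model often has more parameters than there are examples. It is therefore unclear why the output should generalize.

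Ding et al. (2025) studied this question through algorithmic stability. They compared surrogate, randomized and over-parameterized smoothness approximations. They recommended randomized smoothing, together with control of the attack strength and of the network width. Their bounds grow with the number of rounds, and so become uninformative under long training. VC bounds do not depend on training time, but they are vacuous when the VC dimension exceeds the sample size.

Neither approach uses the fact that a robust model is correct on a whole ball around each training point. Bubeck and Sellke (2021) showed that a related property is very restrictive in high dimension. However, their argument needs a global Lipschitz constant and bounded weights, and adversarial training guarantees neither. This leads to the question: **does robustness on the training set, by itself, improve generalization?**

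We answer it positively. Let $\kappa$ be the concentration scale of the data, so that $\kappa=1/\sqrt d$ for $\mathcal N(0,I_d/d)$. Training at radius $\rho$ replaces the sample size $N$ by

$$N_\rho=N\rho^2/\kappa^2 .$$

Our contributions are as follows.

(1) We prove a dimension-free transport inequality for VC classes (Theorem 1). It bounds the gap between test error and robust training error by $\tilde O(V/N_\rho)$, plus a mixture term, for every algorithm (Theorem 2).

(2) We show what smoothing contributes. Without it, the robust test error can be close to one even when $V=1$. With it, robust test error is controlled at the rate $\tilde O(V/N_\rho)$ (Theorem 3).

(3) We prove a law of robustness for all VC classes (Theorem 4). In particular, width $\tilde\Theta(\rho^2N)$ is necessary and sufficient for a shallow ReLU network with arbitrary weights to fit random data robustly (Theorem 5).

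(4) We determine, up to one logarithm, the VC dimension needed to extend large-margin halfspaces to total classifiers (Theorem 6).

## 2 Related Work

**Robust generalization.** Xing et al. (2021), Xiao et al. (2022) and Ding et al. (2025) analyze specific gradient methods under regularity assumptions on the loss. We make an assumption on the data and allow any algorithm, so the settings are not nested. Montasser et al. (2019) showed that VC classes are robustly learnable, although robust empirical risk minimization can fail. Montasser (2026) and Hanneke and Shaeiri (2026) obtained distribution-free sample complexity linear in $V$. On concentrated data, our bounds remain informative when $N\ll V$. Input smoothing was used for certification by Cohen et al. (2019), and for learning with a loss in radius by Ashtiani et al. (2023).

**The law of robustness.** Concentration of measure yields adversarial examples for a fixed classifier (Fawzi et al. 2018; Mahloujifar et al. 2019). Our difficulty is that the classifier depends on the attacked points. Bubeck, Li and Nagaraj (2021) conjectured that a shallow network of width $s$ fitting random labels has Lipschitz constant $\Omega(\sqrt{N/s})$. Bubeck and Sellke (2021) proved a general version for bounded weights, up to logarithms, by a union bound over a uniform cover. Shmalo (2026) removed the weight bound for shallow piecewise-linear networks, and von Berg et al. (2026) treated stable classifiers from finite or suitably parameterized classes. A VC class need not have any finite uniform cover.

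The closest VC lower bound is that of Gao et al. (2019). They show that robustly fitting all separated datasets requires $V=\Omega(Nd)$, using balls that nearly touch. For random data the balls are far apart, and that argument does not apply.

**Margins and VC dimension.** Alon et al. (2021) asked whether large-margin halfspaces extend to a total class whose VC dimension is independent of $d$; see also Chornomaz et al. (2025). Growing lower bounds are known for sign rank (Hatami et al. 2023) and Littlestone dimension (Blondal et al. 2025). Both quantities can be arbitrarily larger than VC dimension. We know of no earlier lower bound on the VC dimension that grows with $d$.

**Techniques.** Measuring a Brownian drift by relative entropy goes back to Föllmer. Lehec (2013) used it to prove the transport inequality of Talagrand (1996). The rotation in the proof of Theorem 3 is due to Maurey and Pisier (Pisier 1986). Our new ingredient is the feedback estimate in Lemma 4.

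## 3 Preliminaries

Norms are Euclidean, and $C,c>0$ are universal constants that may change from line to line. The symbol $\xi$ denotes an independent standard Gaussian vector.

### 3.1 Federated Adversarial Learning (FAL)

There are $m$ clients. Client $i$ holds $n$ examples from a distribution $P_i$ on $\mathbb R^d\times\{\pm1\}$, and all $N=mn$ examples $\mathcal S=\{(x_a,y_a)\}_{a\le N}$ are independent. Let $\mathcal H$ be a class of Borel classifiers with VC dimension $V\ge1$. Define

$$\ell_\rho(h;x,y)=\sup_{\|\delta\|\le\rho}\mathbf 1[h(x+\delta)\ne y],$$

$$R_\rho(h)=\frac1m\sum_{i=1}^m\mathbb E_{P_i}\ell_\rho(h;x,y),\qquad R_{\mathcal S,\rho}(h)=\frac1N\sum_{a=1}^N\ell_\rho(h;x_a,y_a).$$

An algorithm is any randomized map from $\mathcal S$ to $\hat h\in\mathcal H$ such that $\hat h(x)$ is jointly measurable. This covers every choice of local solver, aggregation rule and number of rounds. For statements about all $h\in\mathcal H$ at once, we assume that $R_{\mathcal S,\rho}$ has a measurable minimizer. This holds for countable classes and for piecewise-linear networks.

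**Assumption 1** (Concentrated components). There are $\kappa$-Lipschitz maps $T_1,\dots,T_J:\mathbb R^{d'}\to\mathbb R^d$. Each client draws an input by choosing a component $j\in[J]$ from its own arbitrary distribution and setting $x=T_j(\xi)$.

**Assumption 2** (Labels). The label is determined by the component.

Assumption 1 covers Gaussian mixtures and Lipschitz generative models. It is a special case of the isoperimetry assumption of Bubeck and Sellke (2021). Clients may use entirely different components. Label noise is allowed under Assumption 2, because the same map may be listed with both labels. Throughout,

$$\Lambda_\rho=\log(e+N_\rho).$$

### 3.2 Transport and Generalization

**Definition 1** ($v$-class). For $v\ge1$, a family $\mathcal F$ of Borel functions $\mathbb R^D\to[0,1]$ is a *$v$-class* if, for every probability measure $\mu$ and every $\eta\in(0,1]$, it has an $\eta$-cover in $L^2(\mu)$ of size at most $(e/\eta)^v$.

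The indicators of a class with VC dimension $V$ form a $4V$-class (Lemma 2).

**Theorem 1** (Transport inequality). *Let $Z$ be standard Gaussian in $\mathbb R^D$. Let $f$ be a jointly measurable random member of a $v$-class, depending on $Z$ in any way. For every $\epsilon\in(0,1]$ there is a random vector $\tilde Z$, on an extension of the probability space, such that*

$$\mathbb E\|\tilde Z-Z\|^2\le Cv\log(e/\epsilon),\qquad \big|\mathbb Ef(\tilde Z)-\mathbb Ef(\xi)\big|\le C\epsilon\sqrt{v\log(e/\epsilon)} .$$

**Remark 1.** Think of $Z$ as the whole training set and of $\xi$ as a fresh one. The theorem says that overfitting can be undone by moving the training points, with total squared movement $\tilde O(v)$. For a finite class, Talagrand's inequality gives this with cost $2I(Z;f)\le2\log|\mathcal F|$. For VC classes, the mutual information can be infinite already when $V=1$.

To construct $\tilde Z$, we run a Brownian bridge from $0$ to $Z$ and follow the Gaussian smoothing of $f$ along it. The smoothed value drifts only when its gradient correlates with the direction of travel. We cancel that drift by pushing along the gradient. At a given position the possible gradients have small metric entropy, so the push is small unless the position already carries information about the direction. That information is bounded by the energy of the earlier pushes, which closes a differential inequality.

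## 4 Generalization Bounds of FAL

### 4.1 Vanilla Adversarial Training

**Theorem 2.** *Under Assumptions 1 and 2, every algorithm and every $\rho>0$ satisfy*

$$\mathbb E\big[R_0(\hat h)-R_{\mathcal S,\rho}(\hat h)\big]\le C\,\frac{V\Lambda_\rho}{N_\rho}+\sqrt{\frac JN}.$$

**Remark 2.** For $\kappa=O(1/\sqrt d)$ and constant $\rho$, a small gap needs only $\tilde O(V/d+J)$ examples in total. For a shallow ReLU network of width $s$, this is $\tilde O(s+J)$, whereas the VC bound asks for about $sd$. Heterogeneity enters only through the total number $J$ of components. Some assumption on the data is necessary, since robustness adds nothing on widely separated atoms. The first term is tight up to logarithms (Remark 5).

### 4.2 Randomized Smoothing

Theorem 2 cannot hold with robust test error on the left, for a reason similar to that in Montasser et al. (2019). Take pairwise disjoint countable dense sets $D_1,D_2,\dots$ in $\mathbb R^d$. Enumerate the finite unions of open rational balls as $O_1,O_2,\dots$, and let $h_j=-1$ exactly on $D_j\setminus O_j$. This class has $V=1$.

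Let $x\sim\mathcal N(0,I_d/d)$, $y=+1$ and $\rho=1/10$. Some $O_j$ contains the $\rho$-balls around the training points and lies in the union of their $2\rho$-balls. Then $R_{\mathcal S,\rho}(h_j)=0$, while $R_{\rho'}(h_j)\ge1-Ne^{-cd}$ for every $\rho'>0$.

Smoothing removes this obstruction. As in the randomized approximation of Ding et al., we average the adversarial loss over noise, but we add the noise to the input rather than to the parameters. The training objective and the deployed classifier are

$$R^\sigma_{\mathcal S,\rho}(h)=\frac1N\sum_{a=1}^N\mathbb E_\xi\,\ell_\rho(h;x_a+\sigma\xi,y_a),\qquad h^\sigma(x)=\operatorname{sign}\mathbb E_\xi h(x+\sigma\xi).$$

A tie counts as an error.

**Theorem 3.** *There is a universal $c_0>0$ such that, under Assumptions 1 and 2, every algorithm, every $\rho>0$ and every $\sigma\ge\kappa$ satisfy*

$$\mathbb E\,R_{c_0\rho}(\hat h^\sigma)\le4\,\mathbb E\,R^\sigma_{\mathcal S,\rho}(\hat h)+C\,\frac{V\Lambda_\rho}{N_\rho}+\sqrt{\frac JN}.$$

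**Remark 3.** Smoothing transfers robustness from the training set to unseen data, at the cost of constant factors in the radius and in the training error. The noise needs only to match the concentration scale of the data. The guaranteed radius $c_0\rho$ may exceed $\sigma$ by a factor of order $\sqrt d$.

## 5 Over-Parameterization Is Necessary

### 5.1 A Law of Robustness for VC Classes

We now drop Assumption 2 and let each label depend arbitrarily on its input. Let $\pi_{j,y}$ be the probability of component $j$ and label $y$, averaged over clients, and set

$$R^\circ=\sum_{j=1}^J\min\{\pi_{j,+1},\pi_{j,-1}\}.$$

This is the error of the best rule that sees only the component. It equals $1/2$ for uniformly random labels. It is at least the Bayes error when all labels are drawn from a common conditional law given $x$.

**Theorem 4.** *Under Assumption 1, for every $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies*

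$$R_{\mathcal S,\rho}(h)\ge R^\circ-C\,\frac{(V+N)\Lambda_\rho}{N_\rho}-C\sqrt{\frac{J+\log(1/\delta)}N}.$$

**Remark 4.** Suppose that $N\ge C(J+\log(1/\delta))/\epsilon^2$ and $\rho^2/\kappa^2\ge C\Lambda_\rho/\epsilon$. Then robust training error at most $R^\circ-\epsilon$ requires

$$V\ge c\,\epsilon\,N\rho^2/(\kappa^2\Lambda_\rho).$$

Piecewise-linear networks with $p$ parameters and depth $L$ have $V=O(pL\log p)$, whatever their weights (Bartlett et al. 2019). For $\kappa=1/\sqrt d$ they therefore need $pL=\tilde\Omega(\epsilon N\rho^2d)$. A lower bound on the Lipschitz constant only shows that a model is steep somewhere. Theorem 4 shows that it can be attacked at a constant fraction of its own training points.

A shallow ReLU network of width $s$ predicts $+1$ if and only if $\mu_0+\sum_{\tau\le s}\mu_\tau\max\{\langle w_\tau,x\rangle+b_\tau,0\}>0$.

**Theorem 5.** *Let $N\ge C$, let $x_a\sim\mathcal N(0,I_d/d)$, and let the labels be independent uniform signs. Suppose that $C\sqrt{\log N/d}\le\rho\le1/10$. With probability at least $1-2/N$:*

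1. *every shallow ReLU network of width $1\le s\le c\rho^2N/\log^2(Nd)$ has $R_{\mathcal S,\rho}\ge1/4$;*
2. *some shallow ReLU network of width at most $1+50\rho^2N$ has $R_{\mathcal S,\rho}=0$.*

**Remark 5.** In the construction for part 2, each neuron robustly fits $\Omega(\rho^{-2})$ positive examples. Every classifier has $R_0=1/2$ here. Keeping only $s$ of the neurons therefore gives an expected gap of $\Omega(\min\{1,s/(\rho^2N)\})$. Since $V=\tilde O(sd)$, this matches the first term of Theorem 2 up to logarithms.

### 5.2 Large-Margin Halfspaces

Following Alon et al. (2021), a class $\mathcal H\subseteq\{\pm1\}^{\mathbb S^{d-1}}$ *disambiguates halfspaces of margin $\gamma$* if the following holds. For every unit vector $w$ and every finite set of unit vectors $x$ with $|\langle w,x\rangle|\ge\gamma$, some $h\in\mathcal H$ agrees with $\operatorname{sign}\langle w,x\rangle$ on that set. No measurability is assumed here.

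**Theorem 6.** *For $d\ge2$ and $\gamma\in(0,1)$, every class that disambiguates halfspaces of margin $\gamma$ has VC dimension at least $c(1-\gamma)d/\log d$.*

**Remark 6.** Ordinary halfspaces give the upper bound $d$. Thus, even at margin $0.99$, arbitrary labels inside the margin save at most a logarithmic factor. The problem is nevertheless learnable with a number of examples independent of $d$. So the VC dimension of a total class cannot explain the generalization of large-margin classifiers.

| Quantity | Result |
|---|---|
| Test error minus robust training error | $\tilde O(V/(N\rho^2d))+\sqrt{J/N}$ |
| Robust test error after smoothing, at radius $c_0\rho$ | $4R^\sigma_{\mathcal S,\rho}+\tilde O(V/(N\rho^2d))+\sqrt{J/N}$ |
| VC dimension needed to fit random data robustly | $\tilde\Omega(N\rho^2d)$ |
| Width needed to fit random data robustly | $\tilde\Theta(1+\rho^2N)$ |
| VC dimension needed to disambiguate constant margin | $\tilde\Theta(d)$ |

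*Table 1: Summary of the results for $\kappa=1/\sqrt d$. The first two rows hold in expectation.*

## 6 Conclusion

On concentrated data, robustness at radius $\rho$ divides the effective VC dimension by $\rho^2/\kappa^2$, for every model class and every training procedure. Randomized smoothing extends this gain to robust test error. The same fact forces over-parameterization when noisy labels are fitted robustly.

Our results are statistical, and do not say when gradient methods reach a small robust training error. We leave open whether the logarithm in Theorem 6 can be removed, and whether Assumption 1 can be weakened to isoperimetry alone.

## Appendix A: Useful Lemmas

For $f:\mathbb R^D\to[0,1]$ and $\tau>0$, write $\mathsf P_\tau f(u)=\mathbb E_\xi f(u+\sqrt\tau\,\xi)$. The relative entropy of two random elements means that of their laws.

**Lemma 1** (Standard facts).

(a) *(Haussler 1995.) A class of indicators with VC dimension $V$ has an $\eta$-cover in $L^2(\mu)$ of size at most $e(V+1)(2e/\eta^2)^V$, for every probability measure $\mu$ and $\eta\in(0,1]$.*

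(b) *(Dudley 1967.) If a subset $\Gamma$ of the unit ball has covering numbers $\mathcal N(\eta)$, then $\mathbb E\sup_{g\in\Gamma}|\langle g,\xi\rangle|\le C\int_0^1\sqrt{1+\log\mathcal N(\eta)}\,d\eta$.*

(c) *(Talagrand 1996.) If $\mu$ is Gaussian with covariance $\tau I$, then $W_2(\nu,\mu)^2\le2\tau\,\mathrm{KL}(\nu\|\mu)$. Hence every $1$-Lipschitz $\phi$ satisfies*

$$\|\phi\|_{L^2(\nu)}\le\|\phi\|_{L^2(\mu)}+\sqrt{2\tau\,\mathrm{KL}(\nu\|\mu)}.$$

(d) *(Girsanov's theorem.) Let $b$ and $\beta$ be measurable drifts that are locally Lipschitz with linear growth in space, uniformly over a compact time interval. Let $dU=(b+\beta)(t,U)\,dt+dB$ and $dU^\circ=b(t,U^\circ)\,dt+dB$ start at the same point. Then the relative entropy of the path $U$ with respect to $U^\circ$ is $\frac12\mathbb E\int\|\beta(t,U_t)\|^2dt$.*

**Lemma 2.** *Let $\mathcal H$ have VC dimension at most $V$, where $V\ge1$. Fix Borel maps $\phi_1,\dots,\phi_N$ from $\mathbb R^D$ to its domain, and fix labels $y_1,\dots,y_N$. The functions*

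$$f_h(u)=\frac1N\sum_a\mathbf 1[h(\phi_a(u))\ne y_a],\qquad h\in\mathcal H,$$

*form a $4V$-class. If the labels also range over $\{\pm1\}^N$, they form a $(4V+N)$-class.*

*Proof.* Let $\bar\mu$ be the average of the images of $\mu$ under the maps $\phi_a$. Jensen's inequality gives $\|f_h-f_{h'}\|_{L^2(\mu)}^2\le\bar\mu(h\ne h')$. Apply Lemma 1(a) to $\bar\mu$, and use $e(V+1)(2e/\eta^2)^V\le(e/\eta)^{4V}$. Varying the labels multiplies the size of the cover by at most $2^N$. ∎

**Lemma 3** (Normalized gradients). *Let $\mathcal F$ be a $v$-class. Fix $u\in\mathbb R^D$, $\tau>0$, $\epsilon\in(0,1]$ and a matrix $M$ with $\|M\|_{\rm op}\le1$. Put*

$$g_f=\nabla\mathsf P_\tau f(u),\qquad\delta=\epsilon/\sqrt\tau,\qquad n_f=\frac{g_f}{\sqrt{\|g_f\|^2+\delta^2}} .$$

*Then $\Psi(G)=\sup_{f\in\mathcal F}|\langle n_f,MG\rangle|$ is $1$-Lipschitz, and*

$$\big(\mathbb E\Psi(\xi)^2\big)^{1/2}\le C_0\sqrt{v\log(e/\epsilon)}$$

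*for a universal $C_0\ge1$.*

*Proof.* We have $g_f=\tau^{-1/2}\mathbb E[\xi f(u+\sqrt\tau\xi)]$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|g_f-g_{f'}\|\le\tau^{-1/2}\|f-f'\|_{L^2(\mathcal N(u,\tau I))}.$$

The map $g\mapsto g/\sqrt{\|g\|^2+\delta^2}$ is $(1/\delta)$-Lipschitz. Hence $\{M^\top n_f\}$ lies in the unit ball and has an $\eta$-cover of size at most $(e/(\epsilon\eta))^v$. In particular $\Psi$ is $1$-Lipschitz. Lemma 1(b) bounds its mean, and its variance is at most $1$ by the Gaussian Poincaré inequality. ∎

The main lemma uses the following setting. Let $\omega$ be a random element, let $f=f_\omega$ belong to a $v$-class, and fix $0\le t_0<t_1<1$. Let $U^\circ_{t_0}$ and $U_{t_0}$ be square-integrable starting points with

$$k_0^2:=2\,\mathrm{KL}\big((\omega,U_{t_0})\,\big\|\,(\omega,U^\circ_{t_0})\big)<\infty .$$

Let $B$ be a Brownian motion whose increments after $t_0$ are independent of all these variables. The *reference process* on $[t_0,t_1]$ solves

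$$dU^\circ_t=b(t,U^\circ_t,\omega)\,dt+dB_t .$$

Here $b$ is measurable, uniformly Lipschitz in its second argument, and satisfies $\mathbb E\sup_t\|b(t,0,\omega)\|^2<\infty$. We assume:

**(G)** $b(t,u,\omega)=\lambda(t)M(t,\omega)G(t,u,\omega)$, where $\lambda\ge0$ is continuous and deterministic, and $\|M\|_{\rm op}\le1$. For each $t$, the vector $G(t,U^\circ_t,\omega)$ is standard Gaussian and independent of $(U^\circ_t,M(t,\omega))$.

**Lemma 4** (Drift cancellation). *Let $\epsilon(t)\in(0,1]$ be continuous, and put $w(t)=C_0\sqrt{v\log(e/\epsilon(t))}$. There is a process*

$$dU_t=\big(b(t,U_t,\omega)+\beta_t\big)\,dt+dB_t$$

*such that $k(t)^2:=k_0^2+\int_{t_0}^t\mathbb E\|\beta_r\|^2dr$ is finite, and*

$$2\,\mathrm{KL}\big((\omega,U_t)\,\|\,(\omega,U_t^\circ)\big)\le k(t)^2, \tag{1}$$

$$(k^2)'\le\lambda^2(w+k)^2\quad\text{for almost every }t, \tag{2}$$

$$\big|\mathbb E\,\mathsf P_{1-t_1}f(U_{t_1})-\mathbb E\,\mathsf P_{1-t_0}f(U_{t_0})\big|\le\int_{t_0}^{t_1}\frac{\epsilon\lambda\,(w+k)}{\sqrt{1-t}}\,dt. \tag{3}$$

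*Proof.* As functions of $(t,u,\omega)$, define

$$g=\nabla\mathsf P_{1-t}f(u),\qquad\delta=\frac{\epsilon(t)}{\sqrt{1-t}},\qquad n=\frac g{\sqrt{\|g\|^2+\delta^2}},\qquad\beta=-\langle n,b\rangle\,n .$$

On $[t_0,t_1]$, the Hessian of $\mathsf P_{1-t}f$ is uniformly bounded and $\delta$ is bounded below. So $n$ is Lipschitz in $u$, with $\|n\|\le1$. It follows that $\beta$ is locally Lipschitz and $\|\beta\|\le\|b\|$. The equation for $U$ therefore has a unique strong solution with finite second moments, and $k$ is finite.

For (1), apply Lemma 1(d) conditionally on $\omega$ and the starting point. Then use the chain rule for relative entropy and data processing.

Next, fix $t$ and write $M_t=M(t,\omega)$ and $G_t=G(t,U_t,\omega)$. The triple $(U_t,M_t,G_t)$ is a function of $(\omega,U_t)$. In the corresponding triple for the reference process, the last entry is standard Gaussian and independent of the first two, by (G). Let $\nu_{u,M}$ be the law of $G_t$ given $(U_t,M_t)=(u,M)$. By (1), data processing and the chain rule,

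$$\mathbb E\big[2\,\mathrm{KL}\big(\nu_{U_t,M_t}\,\|\,\mathcal N(0,I)\big)\big]\le k(t)^2. \tag{4}$$

Given $(U_t,M_t)=(u,M)$, the function $f$ is still random and may depend on $G_t$. However, $|\langle n,b\rangle|\le\lambda\Psi(G_t)$, where $\Psi$ is the function of Lemma 3 with $\tau=1-t$. This function depends only on $(t,u,M)$. Lemmas 3 and 1(c) give

$$\mathbb E\big[\langle n,b\rangle^2\mid U_t,M_t\big]^{1/2}\le\lambda\Big(w+\sqrt{2\,\mathrm{KL}(\nu_{U_t,M_t}\|\mathcal N(0,I))}\Big).$$

By Minkowski's inequality and (4),

$$\big(\mathbb E\langle n,b\rangle^2\big)^{1/2}\le\lambda(w+k). \tag{5}$$

Since $\|\beta\|\le|\langle n,b\rangle|$, this proves (2).

Finally, $\mathsf P_{1-t}f$ solves the backward heat equation, so Itô's formula gives

$$d\,\mathsf P_{1-t}f(U_t)=\langle g,b+\beta\rangle\,dt+\langle g,dB_t\rangle .$$

The stochastic integral has mean zero because $g$ is bounded. The drift satisfies

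$$|\langle g,b+\beta\rangle|=\frac{\delta^2\,|\langle g,b\rangle|}{\|g\|^2+\delta^2}\le\delta\,|\langle n,b\rangle| .$$

Together with (5), this proves (3). ∎

## Appendix B: Transport Analysis

**Proof of Theorem 1.** Let $\omega$ determine both $Z$ and $f$. Write $\tau=1-t$ and $H=v\log(e/\epsilon)\ge1$. We apply Lemma 4 with

$$t_0=0,\qquad t_1=1-\frac1{2D},\qquad U_0=U_0^\circ=0,\qquad b=\frac{Z-u}{\tau},\qquad\epsilon(t)=\epsilon\tau .$$

Given $\omega$, the reference process is a Brownian bridge to $Z$, so $U_t^\circ\sim\mathcal N(tZ,t\tau I)$. Unconditionally, $(U_t^\circ,Z)$ has the law of a Brownian motion at times $(t,1)$. Thus (G) holds with $\lambda=\tau^{-1/2}$, $M=I$ and $G=(Z-u)/\sqrt\tau$. Also $k_0=0$.

*Step 1: the energy.* By (2) and Young's inequality,

$$\tau\,(k^2)'\le(w+k)^2\le(1+\sqrt\tau)\,k^2+2w^2/\sqrt\tau .$$

Put $q=\tau k^2$. Then $q(0)=0$, and

$$q'=-k^2+\tau(k^2)'\le\frac{q+2w^2}{\sqrt\tau}.$$

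The cancellation of $k^2$ here relies on the sharp constant in Lemma 1(c). We have $w^2\le C_0^2H(1+\log(1/\tau))$ and $\int_0^1\tau^{-1/2}d\tau=2$. Grönwall's inequality gives

$$q(t)\le2e^2C_0^2H\int_0^1\frac{1+\log(1/\tau)}{\sqrt\tau}\,d\tau=12e^2C_0^2H. \tag{6}$$

*Step 2: the value.* Let $\tau_1=1-t_1$ and $\tilde Z=U_{t_1}+\sqrt{\tau_1}\,\xi'$, with $\xi'$ a fresh standard Gaussian. Then $\mathbb Ef(\tilde Z)=\mathbb E\,\mathsf P_{\tau_1}f(U_{t_1})$, while $\mathbb Ef(\xi)=\mathbb E\,\mathsf P_1f(0)$. By (6), $k\le C\sqrt{H/\tau}$. Hence (3) gives

$$|\mathbb Ef(\tilde Z)-\mathbb Ef(\xi)|\le\epsilon\int_0^{t_1}(w+k)\,dt\le C\epsilon\sqrt H .$$

*Step 3: the distance.* Given $\omega$, the vector $U^\circ_{t_1}$ is Gaussian with covariance $t_1\tau_1I$. Apply Lemma 1(c) conditionally on $\omega$, with $\phi(u)=\|u-Z\|$. By Minkowski's inequality and (1),

$$\big(\mathbb E\|U_{t_1}-Z\|^2\big)^{1/2}\le\big(\mathbb E\|U^\circ_{t_1}-Z\|^2\big)^{1/2}+\sqrt{\tau_1}\,k(t_1)=\sqrt{\tau_1D}+\sqrt{q(t_1)} .$$

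Since $\tau_1D=1/2$, (6) yields $\mathbb E\|\tilde Z-Z\|^2\le CH$. ∎

## Appendix C: Generalization Analyses of FAL

Let $j_a$ be the component of example $a$, so that $x_a=T_{j_a}(Z_a)$. Conditionally on all the components, $Z=(Z_1,\dots,Z_N)$ is standard Gaussian.

Let $\hat\pi_j$ be the fraction of examples from component $j$, and let $\pi_j=\mathbb E\hat\pi_j$. Independence gives $\operatorname{Var}\hat\pi_j\le\pi_j/N$. By Cauchy–Schwarz,

$$\mathbb E\sum_j|\hat\pi_j-\pi_j|\le\sqrt{J/N}. \tag{7}$$

### C.1 Generalization Analysis of Vanilla Adversarial Training

**Proof of Theorem 2.** Condition on the components, which fixes the labels. By Lemma 2, the functions

$$f_h(z)=\frac1N\sum_a\mathbf 1[h(T_{j_a}(z_a))\ne y_a]$$

form a $4V$-class. Apply Theorem 1 to $f_{\hat h}$ with $\epsilon=\min\{1,1/N_\rho\}$. Note that $\log(e/\epsilon)\le2\Lambda_\rho$.

If $\|\tilde Z_a-Z_a\|\le\rho/\kappa$, then $T_{j_a}(\tilde Z_a)$ is an admissible attack on $x_a$. At most $\kappa^2\|\tilde Z-Z\|^2/\rho^2$ indices violate this condition. Therefore

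$$f_{\hat h}(\tilde Z)\le R_{\mathcal S,\rho}(\hat h)+\|\tilde Z-Z\|^2/N_\rho .$$

The two estimates of Theorem 1 now give

$$\mathbb Ef_{\hat h}(\xi)\le\mathbb ER_{\mathcal S,\rho}(\hat h)+CV\Lambda_\rho/N_\rho. \tag{8}$$

Let $e_j(h)\in[0,1]$ be the error of $h$ on component $j$. Then $\mathbb E_\xi f_h(\xi)=\sum_j\hat\pi_je_j(h)$ and $R_0(h)=\sum_j\pi_je_j(h)$. Averaging (8) over the components and using (7) proves the theorem. ∎

### C.2 Generalization Analysis of Randomized Smoothing

**Proof of Theorem 3.** Rescale the inputs so that $\sigma=1$ and $\kappa\le1$. This leaves $N_\rho$ unchanged. Condition on the components, and write $T(z)=(T_{j_a}(z_a))_{a\le N}$, which is $\kappa$-Lipschitz. On $\mathbb R^{Nd}$ define

$$f(u)=\frac1N\sum_a\mathbf 1[\hat h(u_a)\ne y_a].$$

This is a random member of a $4V$-class.

*Step 1: attack a fresh sample.* Let $Z'$ be an independent copy of $Z$, and put $x_a'=T_{j_a}(Z_a')$. Call an index $a$ *vulnerable* if

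$$\max_{\|\delta\|\le c_0\rho}\Pr_\xi\big[\hat h(x'_a+\delta+\xi)\ne y_a\big]\ge1/2 .$$

The probability is continuous in $\delta$. Let $A_a$ be a measurable maximizer if $a$ is vulnerable, and let $A_a=0$ otherwise. Let $p$ be the expected fraction of vulnerable indices. With $A=(A_a)_a$,

$$\mathbb E\,\mathsf P_1f(T(Z')+A)\ge p/2,\qquad\mathbb E\|A\|^2\le c_0^2\rho^2Np. \tag{9}$$

*Step 2: rotate the fresh sample into the training sample.* Let $\omega$ consist of $Z$, $Z'$ and the randomness of the algorithm, and let $B$ be an independent Brownian motion. For $t\in[1/3,2/3]$, put $\theta=\frac{3\pi}2(t-\frac13)$ and

$$Z^t=Z'\cos\theta+Z\sin\theta,\qquad G^t=-Z'\sin\theta+Z\cos\theta .$$

These are independent standard Gaussian vectors. Set

$$b=\tfrac{3\pi}2\,\nabla T(Z^t)\,G^t,\qquad U^\circ_{1/3}=T(Z')+B_{1/3},\qquad U_{1/3}=U^\circ_{1/3}+A,$$

where the Jacobian $\nabla T$ is defined as zero wherever $T$ is not differentiable. By the theorems of Rademacher and Fubini, almost surely $b=\frac d{dt}T(Z^t)$ for almost every $t$. Hence $U_t^\circ=T(Z^t)+B_t$.

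Condition (G) holds with $\lambda=3\pi\kappa/2$ and $M=\nabla T(Z^t)/\kappa$. The formula for the relative entropy of shifted Gaussians gives $k_0^2=3\mathbb E\|A\|^2$.

Apply Lemma 4 with the constant function $\epsilon=\min\{1,1/N_\rho\}$, so that $1\le w^2\le CV\Lambda_\rho$. By (2), $(k^2)'\le2\lambda^2(w^2+k^2)$. Since $\kappa\le1$, Grönwall's inequality and (9) give

$$k_1^2:=k(2/3)^2\le C\big(c_0^2\rho^2Np+\kappa^2w^2\big). \tag{10}$$

*Step 3: compare the endpoints.* At the start, (9) gives $\mathbb E\,\mathsf P_{2/3}f(U_{1/3})\ge p/2$. At the end,

$$U_{2/3}+B_1-B_{2/3}=T(Z)+B_1+\Delta,\qquad\Delta=A+\int_{1/3}^{2/3}\beta_t\,dt,$$

and Cauchy–Schwarz gives $\mathbb E\|\Delta\|^2\le k_1^2$. The vector $T(Z)+B_1$ is the training set with independent Gaussian noise. Each block $\Delta_a$ of norm at most $\rho$ is an admissible attack on it. So

$$\mathbb E\,\mathsf P_{1/3}f(U_{2/3})\le\mathbb ER^\sigma_{\mathcal S,\rho}(\hat h)+\frac{k_1^2}{N\rho^2}.$$

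By (3), the two endpoint values differ by at most $C\epsilon\kappa(w+k_1)$. Since $\epsilon\le\kappa^2/(N\rho^2)$ and $\kappa\le1\le w$, this is at most $C(\kappa^2w^2+k_1^2)/(N\rho^2)$. Using (10),

$$\frac p2\le\mathbb ER^\sigma_{\mathcal S,\rho}(\hat h)+C_1c_0^2\,p+C\frac{V\Lambda_\rho}{N_\rho},$$

where $C_1$ does not depend on $c_0$. Choose $c_0$ with $C_1c_0^2\le1/4$. Then

$$p\le4\,\mathbb ER^\sigma_{\mathcal S,\rho}(\hat h)+CV\Lambda_\rho/N_\rho.$$

Finally, $p$ is the expected robust error of $\hat h^\sigma$ at radius $c_0\rho$ when the components have weights $\hat\pi_j$. Averaging over the components and using (7) proves the theorem. ∎

## Appendix D: Over-Parameterization Analyses

**Proof of Theorem 4.** Let $\hat h$ minimize $R_{\mathcal S,\rho}$. Condition on the components and repeat the proof of (8). The labels now depend on $Z$, so we treat them as part of the randomly chosen function. By Lemma 2, the class is then a $(4V+N)$-class, and (8) holds with $V+N$ in place of $V$.

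Let $\hat\pi_{j,y}$ be the empirical frequencies, and let $r_j=\Pr_\xi[\hat h(T_j(\xi))=+1]$. Then

$$\mathbb E_\xi f_{\hat h}(\xi)=\sum_j\big((1-r_j)\hat\pi_{j,+1}+r_j\hat\pi_{j,-1}\big)\ge\sum_j\min\{\hat\pi_{j,+1},\hat\pi_{j,-1}\}.$$

By the argument for (7), the last sum has unconditional expectation at least $R^\circ-\sqrt{2J/N}$. This bounds $\mathbb E\min_hR_{\mathcal S,\rho}(h)$ from below. Replacing one example changes the minimum by at most $1/N$, so McDiarmid's inequality gives the stated probability. ∎

**Proof of Theorem 5.** *Part 1.* Assumptions 1 and 2 hold with $J=2$ and $\kappa=1/\sqrt d$, and every classifier has $R_0=1/2$. Networks of width at most $s\le N$ have $V\le Csd\log(Nd)$ (Bartlett et al. 2019). Theorem 2 gives

$$\mathbb E\min_hR_{\mathcal S,\rho}(h)\ge\frac12-C\,\frac{s\log^2(Nd)}{\rho^2N}-\sqrt{\frac2N}\ge\frac13$$

when $c$ is small and $N$ is large. By McDiarmid's inequality, the minimum is below $1/4$ with probability at most $e^{-N/72}\le1/N$.

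*Part 2.* We use the grouping construction of Bubeck, Li and Nagaraj (2021). Let $K=\lfloor1/(25\rho^2)\rfloor$, which is at least $1/(50\rho^2)$. Using only the labels, split the positive examples into at most $1+50\rho^2N$ groups, all but one of size exactly $K$ and none larger. For a group $I$, put $w_I=\sum_{a\in I}x_a$.

Given $x_b$, the variable $\sum_{a\in I\setminus\{b\}}\langle x_a,x_b\rangle$ is a centered Gaussian with variance at most $K\|x_b\|^2/d$. The assumption on $\rho$ makes both $d/K$ and $d$ larger than any prescribed constant times $\log N$. Gaussian and chi-square tail bounds therefore show that, with probability at least $1-1/N^2$,

$$\big|\langle w_I,x_b\rangle-\mathbf 1[b\in I]\big|\le1/4\qquad\text{for all }I\text{ and }b.$$

On this event $\|w_I\|^2=\sum_{b\in I}\langle w_I,x_b\rangle\le5K/4$, so $\rho\|w_I\|<1/4$. Hence $\max\{\langle w_I,x\rangle-1/2,0\}$ is positive on the $\rho$-balls around the points of $I$, and zero on those around all other training points. The sum of these neurons has zero robust training error. ∎

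**Proof of Theorem 6.** Let $V$ be the VC dimension. Clearly $V\ge1$, and we may assume $V\le d$. Put $\alpha=\arccos\gamma$. Let $E$ be a finite $(\alpha/4)$-net of the sphere in angular distance. Let $\Pi:\mathbb R^d\to E$ be a Borel map sending each $x\neq0$ to a net point nearest to $x/\|x\|$.

For each $w\in E$, choose $h_w\in\mathcal H$ that agrees with $\operatorname{sign}\langle w,x\rangle$ at all $x\in E$ with $|\langle w,x\rangle|\ge\gamma$. Define

$$f_w(x)=\tfrac12\mathbf 1[h_w(\Pi(x))=-1]+\tfrac12\mathbf 1[h_w(\Pi(-x))=+1].$$

These Borel functions form a $4V$-class by Lemma 2. Since $\xi$ and $-\xi$ have the same law, $\mathbb Ef_w(\xi)=1/2$ for every $w$.

Take $w=\Pi(Z)$. If $\|x-Z\|<\|Z\|\sin(\alpha/2)$, then the angle between $x$ and $Z$ is below $\alpha/2$. In that case $\Pi(x)$ is within angle $\alpha$ of $w$, and $\Pi(-x)$ is within angle $\alpha$ of $-w$. So $f_w(x)=0$.

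Apply Theorem 1 with $\epsilon=c/V$, where $c$ is small enough that $\mathbb Ef_w(\tilde Z)\ge1/4$. Then $\|\tilde Z-Z\|\ge\|Z\|\sin(\alpha/2)$ with probability at least $1/4$. A chi-square tail bound gives $\Pr[\|Z\|^2\le d/100]\le1/8$. Therefore

$$CV\log(eV)\ge\mathbb E\|\tilde Z-Z\|^2\ge\frac{d\sin^2(\alpha/2)}{800}=\frac{(1-\gamma)d}{1600}.$$

Since $V\le d$, the theorem follows. ∎
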